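# How Greedy Should Error Feedback Be? The Optimal Sampling Exponent for Compressed Proximal Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FedCEF, each client refreshes $k$ of the $p$ entries of its control variate per round. The stale entries continue to drive both the server step and the local drift correction. Top-$k$ minimizes the error left after one round, and we ask whether it is also the right rule over a whole run. We study the sparsifiers that keep an entry with probability proportional to the $r$-th power of its residual, Top-$k$ being the case $r=\infty$. Smoothness is measured relative to an arbitrary, unknown allocation of bandwidth among coordinates. We prove that exponent $r$ costs a factor $(p/k)^{|r-2|/(2r+2)}$ in the exact-gradient convergence rate, with matching upper and lower bounds for every $r\in(0,\infty]$. Thus Top-$k$ loses $\sqrt{p/k}$, magnitude sampling loses $(p/k)^{1/4}$, and squared-magnitude sampling loses nothing. The last rule is also the only one that satisfies the contraction inequalities of all importance samplers simultaneously. The upper bound allows stochastic gradients, local steps, arbitrary heterogeneity and any closed convex regularizer.

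**Index Terms.** Federated composite optimization, error feedback, sparsification, importance sampling, lower bounds.

## I. Introduction

Federated composite optimization minimizes an average of client losses plus a non-smooth regularizer. For non-convex losses and limited bandwidth, Qiu et al. [1] proposed FedCEF. Its control variate $c_i$ has two roles: it is the server's copy of the momentum of client $i$, and it corrects that client's drift. A sparsifier therefore acts as a scheduler, deciding which entries of $c_i$ remain stale.

The analysis in [1] sees this scheduler only through a one-round contraction factor. By that measure Top-$k$, used in the experiments of [1], is the best sparsifier on every input. However, the value of a refresh also depends on how long it lasts. A few fast-changing entries can occupy the channel in every round, while many slow entries, each repairable by one transmission, are never sent.

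This paper asks how greedy the refresh rule should be, and determines the price of each degree of greed.

### A. Related work

**Error Feedback.** With a $k$-sparsifier, EF21 [2] finds an $\epsilon$-stationary point in $\mathcal O((p/k)L\Delta/\epsilon^2)$ rounds, where $\Delta$ is the initial gap. It has been extended to proximal steps [3], momentum [4] and local updates [5]. Later work sharpens the dependence on client smoothness [6] and gives tight analyses for general compressors [7]. These bounds are stated through the contraction factor, which cannot be avoided for worst-case compressors [8]. The closest structural improvement is [9], which exploits gradient entries that vanish identically. We need no exact zeros.

**Choice of Sparsifier.** Sahu et al. [10] advocate minimizing the total compression error. They show that hard thresholding is optimal in a simplified model whose inputs do not depend on earlier selections. That dependence is the subject here. Sampling by magnitude appears in [11], [12], and importance sampling from known smoothness matrices in [13].

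Sampling by squared magnitude is classical in matrix sparsification [14], $k$-means++ [15] and adaptive sketching [16]. Randomly pivoted Cholesky [17] shows a similar advantage over a greedy rule. Potentials weighted by inverse sampling probabilities are standard in coordinate methods such as [18]. To our knowledge, the simultaneous contraction property and the sharp exponents below are new.

**Federated Composite Optimization.** Decoupled proximal local steps come from [19]. Bounded subgradients have been avoided without compression, using momentum on a single machine [20] and normal maps in the federated setting [21].

### B. Contributions

1. We show that squared-magnitude sampling satisfies the contraction inequality of every importance sampler, and that this property determines its selection probabilities.
2. We bound the convergence of FedCEF for every exponent $r$. For $r=2$, the factor $p/k$ in [2]–[5] is replaced by the cost of the best bandwidth allocation, which can be independent of $p$. The subgradient residual of [1] disappears.
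3. We prove a matching lower bound for every $r$. For Top-$k$, the separation also holds without a regularizer and for every constant step size.

*Notations.* The Euclidean norm is $\|\cdot\|$, the number of nonzero entries is $\|\cdot\|_0$, and $\|x\|_{2/3}=(\sum_j|x_j|^{2/3})^{3/2}$. Products of vectors are entrywise. We set $0^0=1$.

## II. Problem Formulation

We consider
$$\min_{x\in\mathbb R^p}F(x)=f(x)+h(x),\qquad f=\frac1N\sum_{i=1}^Nf_i .$$
For an integer $1\le k\le p$, the set of *allocations* and the associated norms are
$$W_k=\Big\{w\in(0,1]^p:\sum_jw_j\le k\Big\},\qquad \|x\|_{w,d}^2=\sum_j\frac{x_j^2}{w_j^d}\quad(d=0,1,2).$$
One may read $w_j$ as a refresh frequency for coordinate $j$. Fix any $w_1,\dots,w_N\in W_k$, one per client. These vectors appear only in the analysis.

**Assumption 1.** The function $h$ is proper, closed and convex, and $F(z^0)-\inf F\le\Delta<\infty$.

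**Assumption 2.** Each $f_i$ is differentiable, and for $x,y\in\operatorname{dom}h$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|,\qquad \|\nabla f_i(x)-\nabla f_i(y)\|_{w_i,2}\le\Lambda\|x-y\| .$$

**Assumption 3.** Each mini-batch gradient $g_i(x)$ uses fresh independent samples, is unbiased, and satisfies
$$\mathbb E\|g_i(x)-\nabla f_i(x)\|_{w_i,d}^2\le\sigma_d^2/B,\qquad d=0,1,2.$$

We may take $L\le\Lambda$ and $\sigma_0\le\sigma_1$. We also write $\Gamma_d^2=\frac1N\sum_i\|\nabla f_i(z^0)\|_{w_i,d}^2$.

**Remark 1 (Relation to the Usual Assumptions).** The weighted conditions exclude no smooth problem with bounded variance. Uniform weights give
$$\Lambda=Lp/k,\qquad\sigma_d^2=(p/k)^d\sigma_0^2 .$$

Other weights can do much better. Suppose $\partial_jf_i$ is $L_{ij}$-Lipschitz and entry $j$ of $g_i$ has variance at most $\varsigma_{ij}^2/B$. Let $q_i$ be the average of the five probability vectors proportional to $1$, $L_{ij}^{2/3}$, $\varsigma_{ij}$, $\varsigma_{ij}^{2/3}$ and $|\partial_jf_i(z^0)|$, with any zero vector replaced by the uniform one. Substituting $w_{ij}=\min\{1,kq_{ij}\}$ gives
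$$\Lambda\le L+\tfrac5k\max_i\|L_{i\cdot}\|_{2/3},\qquad \sigma_2\le\sigma_0+\tfrac5k\max_i\|\varsigma_{i\cdot}\|_{2/3},$$
$$\sigma_1\le\sigma_0+\sqrt{5/k}\,\max_i\|\varsigma_{i\cdot}\|_1,\qquad\Gamma_1\le\Gamma_0+\sqrt{5/k}\,\max_i\|\nabla f_i(z^0)\|_1 .$$
These bounds have no explicit dependence on $p$. For example, if $L_{ij}\le L/j^2$ after a client-dependent permutation, then $\Lambda=\mathcal O(L)$ even for $k=1$.

## III. The Proposed Algorithm

We keep the FedCEF iteration and vary only its sparsifier.

### A. Power Sparsifiers

**Definition 1.** Let $r\in(0,\infty)$. If $\|x\|_0\le k$, then $\mathcal S_r$ keeps the nonzero entries of $x$. Otherwise, choose $\theta>0$ so that
$$\pi_j=\min\{1,(|x_j|/\theta)^r\}\qquad\text{satisfies}\qquad\sum_j\pi_j=k .$$
Then $\mathcal S_r$ keeps exactly $k$ entries, entry $j$ with probability $\pi_j$, and sets the others to zero. Kept entries are not rescaled. We define $\mathcal S_\infty$ to be Top-$k$.

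Only these marginals matter. Systematic sampling [22] realizes them: place half-open intervals of lengths $\pi_j$ consecutively in $[0,k)$, draw $U$ uniformly from $[0,1)$, and keep the intervals that contain one of $U,U+1,\dots,U+k-1$.

**Algorithm 1 (FedCEF [1] with $\mathcal S_r$).** Set $v_i^0=c_i^0=0$ and write $c^t=\frac1N\sum_ic_i^t$. In round $t=0,\dots,T-1$:

1. Client $i$ sets $\hat x_i^{t,0}=x_i^{t,0}=z^t$ and, for $\ell=0,\dots,K-1$, computes
$$\hat x_i^{t,\ell+1}=\hat x_i^{t,\ell}-\alpha\big(g_i(x_i^{t,\ell})+c^t-c_i^t\big),\qquad x_i^{t,\ell+1}=\operatorname{prox}_{(\ell+1)\alpha h}(\hat x_i^{t,\ell+1}).$$
2. It updates $v_i^{t+1}=(1-\eta)v_i^t+\frac\eta K\sum_{\ell<K}g_i(x_i^{t,\ell})$, where $\eta\in(0,1]$.
3. It sends $\mathcal S_r(v_i^{t+1}-c_i^t)$ and adds this message to $c_i^t$ to obtain $c_i^{t+1}$.
4. The server broadcasts $z^t-\beta c^{t+1}$, from which all parties obtain $c^{t+1}$ and $z^{t+1}=\operatorname{prox}_{\beta h}(z^t-\beta c^{t+1})$.

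### B. Mechanism of the Exponent Two

The following heuristic is not used in the proofs. If entry $j$ drifts at speed $u_j$ and is refreshed with frequency $\pi_j$, its typical error is $e_j\approx u_j/\pi_j$. Minimizing $\sum_ju_j^2/\pi_j^2$ subject to $\sum_j\pi_j=k$ makes $u_j^2/\pi_j^3$ constant. This condition reads $\pi_j\propto e_j^2$, in which the unknown speeds no longer appear.

## IV. Theoretical Analysis

As in [1], stationarity is measured by
$$G_\beta(z)=\beta^{-1}\big(z-\operatorname{prox}_{\beta h}(z-\beta\nabla f(z))\big).$$
Define
$$s=\frac{r-2}{2r+2}\quad\big(s=\tfrac12\text{ if }r=\infty\big),\qquad Q_r=(p/k)^{|s|}.$$

### A. Key Lemmas

The first lemma replaces the usual contraction property by a family of inequalities, one for each allocation.

**Lemma 1 (Simultaneous Contraction).** *For $w\in W_k$, let $\phi_j=w_j^s/\max_lw_l^s$. For every $x$,*
$$\mathbb E\sum_j\frac{\phi_j}{w_j}\big(x-\mathcal S_r(x)\big)_j^2\le\sum_j\Big(\frac{\phi_j}{w_j}-\phi_j^2\Big)x_j^2 .\tag{1}$$
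*In particular, $\mathcal C=\mathcal S_2$ satisfies*
$$\mathbb E\|x-\mathcal C(x)\|_{w,1}^2\le\|x\|_{w,1}^2-\|x\|^2\qquad\text{for all }w\in W_k .\tag{2}$$

*Proof:* See Appendix A.

An importance sampler that keeps entry $j$ with fixed probability $w_j$ satisfies (2), with equality, for its own $w$. The rule $\mathcal S_2$ satisfies it for all $w$ at once. No other selection probabilities do so.

**Lemma 2 (Uniqueness).** *Suppose $\mathcal C$ keeps a random set of entries of $x$ unchanged, of expected size at most $k$, and sets the rest to zero. If (2) holds at $x$, then each nonzero entry is kept with the same probability as under $\mathcal S_2$.*

*Proof:* See Appendix B.

For a family $a=(a_i^t)$, write
$$[a]_d^2=\frac1{NT}\sum_i\sum_{t<T}\mathbb E\|a_i^t\|_{w_i,d}^2,\qquad[a]=[a]_0 .$$
With $e_i^t=v_i^t-c_i^t$, define
$$\mathsf G=[G_\beta(z^t)],\qquad\mathsf Z=\frac{[z^{t+1}-z^t]}\beta,\qquad\mathsf E=[e_i^{t+1}],\qquad\mathsf U^2=\frac1{\beta^2K}\sum_{\ell<K}[x_i^{t,\ell}-z^t]^2 .$$
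These quantities are finite, by induction over the steps. Finally, put $\bar\sigma_d=\sigma_d/\sqrt{KB}$ and
$$D=\sqrt{\frac{\Delta}{\beta T}},\qquad S_0=\frac{\Gamma_0}{\sqrt{\eta T}}+\Big(\sqrt{\frac\eta N}+2\eta\Big)\bar\sigma_0,\qquad S_1=\frac{\Gamma_1}{\sqrt T}+\eta\bar\sigma_1+\eta^{3/2}\bar\sigma_2 .$$

The next lemma shows that the sparsifier affects both roles of the control variate only through $\mathsf E$.

**Lemma 3 (Descent and Client Drift).** *Under Assumptions 1–3, if $\alpha K\le\beta\le\eta/(100L)$, then*
$$\mathsf G\le2D+3(S_0+\mathsf E),\qquad\mathsf Z+2\eta\mathsf U\le5D+8(S_0+\mathsf E).$$

*Proof:* See Appendix C.

It remains to bound $\mathsf E$ by the motion of the iterates.

**Lemma 4 (Accumulated Compression Error).** *Under Assumptions 1–3,*
$$\mathsf E\le16Q_r\big(S_1+\beta\Lambda(\mathsf Z+2\eta\mathsf U)\big).$$

*Proof:* See Appendix D.

### B. Main Convergence Results

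**Theorem 1 (Upper Bound).** *Let Assumptions 1–3 hold for some allocations, let $r\in(0,\infty]$, and suppose*
$$\alpha K\le\beta\le\min\Big\{\frac\eta{100L},\frac1{320\,Q_r\Lambda}\Big\}.$$
*Then Algorithm 1 satisfies*
$$\Big(\frac1T\sum_{t<T}\mathbb E\|G_\beta(z^t)\|^2\Big)^{1/2}\le4\sqrt{\frac\Delta{\beta T}}+5S_0+80\,Q_rS_1 .\tag{3}$$
*For $r=2$ and suitable $\eta,\beta$, the left side is at most $\epsilon$ after*
$$T=\mathcal O\left(\frac{\Lambda\Delta+\Gamma_1^2}{\epsilon^2}+\frac{L\Delta+\Gamma_0^2}{\epsilon^2}\Big(\frac{\bar\sigma_0^2}{N\epsilon^2}+\frac{\bar\sigma_1}\epsilon+\Big(\frac{\bar\sigma_2}\epsilon\Big)^{2/3}\Big)\right)\tag{4}$$
*rounds.*

*Proof:* See Appendix E.

**Remark 2 (Interpretation of the Bound).**

- **Adaptivity.** The sparsifier does not use the allocations, so (4) holds with the most favorable ones. Only the usual scalar parameters need tuning.
- **Comparison with EF21.** Uniform allocations recover the rates of EF21 and EF21-SGDM [2], [4] for a common smoothness constant, apart from initialization terms. When $\Lambda=\mathcal O(L)$, the term $\Lambda\Delta/\epsilon^2$ improves on theirs by a factor of order $p/k$.
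- **Comparison with FedCEF.** The theorem of [1] requires $\beta L=\mathcal O(\min\{\eta^2,(k/p)^2\})$, an enlarged server step and bounded subgradients, and it retains a residual even with exact gradients. Theorem 1 permits $\beta=\alpha K$ and has no such residual.

To show that $Q_r$ is necessary, we take exact gradients and $\eta=K=1$, so that Algorithm 1 is proximal EF21. Let $\mathcal F$ be the class of problems on $\mathbb R^p$ that satisfy Assumptions 1 and 2 for some allocations, with $L=\Lambda$ and $\Gamma_1^2\le\Lambda\Delta k/p$. The last condition keeps the initialization term from dominating. The class does not depend on $r$.

**Theorem 2 (Sharp Dependence on the Exponent).** *There are absolute constants $c_0,C_0>0$ such that, for all $r\in(0,\infty]$, $p\ge5k$ and $T\ge(p/k)^2$,*
$$c_0\,Q_r\frac{\Lambda\Delta}T\le\inf_{0<\beta\le1/\Lambda}\ \sup_{\mathcal F}\ \frac1T\sum_{t<T}\mathbb E\|G_\beta(z^t)\|^2\le C_0\,Q_r\frac{\Lambda\Delta}T .$$

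*Proof:* See Appendix F.

| Selection rule | $r$ | Factor $Q_r$ |
|---|---|---|
| Nearly uniform | $r\to0$ | $p/k$ |
| Proportional to magnitude | $1$ | $(p/k)^{1/4}$ |
| Proportional to squared magnitude | $2$ | $1$ |
| Top-$k$ | $\infty$ | $(p/k)^{1/2}$ |

## V. An Unconstrained Example

The instances behind Theorem 2 use a box constraint, and the theorem concerns the average over iterates. For Top-$k$, neither feature is needed. Again take exact gradients and $\eta=K=1$.

**Theorem 3 (Separation from Top-$k$).** *Let $m=p/k-1\ge2$ and $0<\epsilon^2\le L\Delta/(256m)$. For every $\beta>0$, there is a separable problem with $N=1$, $h=0$, $\Lambda=2L$ and $\Gamma_1^2\le3L\Delta$, satisfying Assumptions 1 and 2, on which Top-$k$ gives*
$$\|\nabla f(z^t)\|>\epsilon\qquad\text{for all }t\le\frac{\sqrt m\,L\Delta}{1024\,\epsilon^2}.$$

*Proof:* See Appendix G.

By Theorem 1, $\mathcal S_2$ with the single step size $\beta=1/(640L)$ solves all these problems in $\mathcal O(L\Delta/\epsilon^2)$ rounds. This is the worst-case rate of uncompressed gradient descent.

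## VI. Conclusion

The sparsifier that is best in each round is polynomially suboptimal over a run. Within the power family, only squared-magnitude sampling adapts to an unknown bandwidth allocation at no cost, and it sends no more entries than Top-$k$. Our lower bounds concern constant steps, exact gradients and $\eta=K=1$. We do not claim that the stochastic terms in (3) are sharp. The constants are not optimized, and we report no numerical experiments.

## Appendix A: Proof of Lemma 1

Since $\phi_j,w_j\le1$, the right side of (1) is nonnegative. This settles the case $\|x\|_0\le k$.

Otherwise, put $\gamma=2/r$. For Top-$k$, let $\gamma=0$, let $\theta$ be the $k$-th largest magnitude, and let $\pi_j\in\{0,1\}$ indicate selection. In all cases,
$$x_j^2\ge\theta^2\pi_j^\gamma\ \text{ if }\pi_j>0,\qquad x_j^2\le\theta^2\pi_j^\gamma\ \text{ if }\pi_j<1.\tag{5}$$
With $u_j=\pi_j/(w_j\phi_j)$, inequality (1) is equivalent to $\sum_jx_j^2\phi_j^2(u_j-1)\ge0$.

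Because $s(2+\gamma)=1-\gamma$, we have $w_j^\gamma\phi_j^{2+\gamma}=\kappa w_j$ for some $\kappa>0$ independent of $j$. If $u_j\ge1$ then $\pi_j>0$, and if $u_j<1$ then $\pi_j<1$. In either case, (5) gives
$$x_j^2\phi_j^2(u_j-1)\ge\theta^2\pi_j^\gamma\phi_j^2(u_j-1)=\kappa\theta^2w_j\,u_j^\gamma(u_j-1).$$
Now $u^\gamma(u-1)\ge u-1$ for all $u\ge0$, and $w_ju_j\ge\pi_j$. The right side is therefore at least $\kappa\theta^2(\pi_j-w_j)$. Summing over $j$ and using $\sum_j\pi_j=k\ge\sum_jw_j$ proves (1). For $r=2$ we have $\phi\equiv1$, which gives (2). ∎

## Appendix B: Proof of Lemma 2

Let $\pi'_j$ be the selection probabilities of $\mathcal C$, and take all sums over the support of $x$. Condition (2) says that
$$\sum_jx_j^2(\pi'_j/w_j-1)\ge0 .$$
By continuity, this also holds for weights that vanish off the support. If $\|x\|_0\le k$, taking $w_j=1$ on the support forces $\pi'_j=1$ there.

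Otherwise, let $\pi,\theta$ be those of $\mathcal S_2$, and take $w=(\pi+\pi')/2$ on the support. If $\pi_j<1$, then $x_j^2=\theta^2\pi_j$. If $\pi_j=1$, then $x_j^2\ge\theta^2$ and $\pi'_j\le\pi_j$. Hence
$$0\le\sum_jx_j^2\frac{\pi'_j-\pi_j}{\pi'_j+\pi_j}\le\theta^2\sum_j\pi_j\frac{\pi'_j-\pi_j}{\pi'_j+\pi_j}=\frac{\theta^2}2\Big(\sum_j(\pi'_j-\pi_j)-\sum_j\frac{(\pi'_j-\pi_j)^2}{\pi'_j+\pi_j}\Big).$$
The first sum in parentheses is nonpositive, so the second vanishes. ∎

## Appendix C: Proof of Lemma 3

**Momentum identities.** Put $y_i^t=\nabla f_i(z^t)$ and $\dot y_i^t=y_i^t-y_i^{t-1}$, with $\dot y_i^0=0$. Write
$$\frac1K\sum_\ell g_i(x_i^{t,\ell})=y_i^t+\rho_i^t+\xi_i^t,\qquad\rho_i^t=\frac1K\sum_\ell\big(\nabla f_i(x_i^{t,\ell})-y_i^t\big).$$
Thus $\xi_i^t$ is the average of the $K$ sampling errors.

Let $(\mathcal Ha)^t=\eta\sum_{u=0}^t(1-\eta)^{t-u}a^u$ and $(\mathcal Ha)^{-1}=0$. The vector $b_i^t=y_i^t-(\mathcal Hy_i)^{t-1}$ obeys $b_i^t=(1-\eta)b_i^{t-1}+\dot y_i^t$. Dropping the client index, we obtain
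$$\begin{aligned}b^t&=(1-\eta)^ty^0+\eta^{-1}(\mathcal H\dot y)^t,\\ y^t-v^t&=b^t-(\mathcal H\rho)^{t-1}-(\mathcal H\xi)^{t-1},\\ v^{t+1}-y^t&=-(1-\eta)b^t+(\mathcal H\rho)^t+(\mathcal H\xi)^t.\end{aligned}\tag{6}$$

Jensen's inequality gives $[\mathcal Ha]_d\le[a]_d$. The sampling errors are orthogonal across steps and clients. With $\Lambda_0=L$ and $\Lambda_2=\Lambda$, it follows for $d\in\{0,2\}$ that
$$[\dot y]_d\le\beta\Lambda_d\mathsf Z,\qquad[\rho]_d\le\beta\Lambda_d\mathsf U,\qquad[\mathcal H\xi]_d\le\sqrt\eta\,\bar\sigma_d,\qquad\Big[\frac1N\sum_i\mathcal H\xi_i\Big]\le\sqrt{\frac\eta N}\,\bar\sigma_0 .\tag{7}$$
Relations (6) and (7) hold for all step sizes.

Set $V=\eta\mathsf U$ and $X=S_0+\mathsf E+0.01(\mathsf Z+V)$. Average the last line of (6) over clients. Using $\sum_t(1-\eta)^{2t}\le1/\eta$ and $\beta L\le0.01\eta$, we get
$$[c^{t+1}-\nabla f(z^t)]\le X.\tag{8}$$

**Descent.** Let $d^t=(z^t-z^{t+1})/\beta$. Then $d^t-c^{t+1}\in\partial h(z^{t+1})$. Convexity of $h$, smoothness of $f$ and Young's inequality give
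$$F(z^{t+1})\le F(z^t)+\frac\beta2\|c^{t+1}-\nabla f(z^t)\|^2-\frac\beta2(1-\beta L)\|d^t\|^2 .$$
Summing and using (8) yields $0.99\,\mathsf Z^2\le2D^2+X^2$. Nonexpansiveness of the proximal map gives $\mathsf G\le\mathsf Z+X$. Hence
$$\mathsf Z\le1.43D+1.01X,\qquad\mathsf G\le1.43D+2.01X.\tag{9}$$

**Drift.** We use the standard fact that $n_\gamma=\|z-\operatorname{prox}_{\gamma h}(z-\gamma g)\|$ is nondecreasing in $\gamma$. Indeed, monotonicity of $\partial h$ and Cauchy–Schwarz give
$$(n_\gamma/\gamma-n_\beta/\beta)(n_\beta-n_\gamma)\ge0,$$
which excludes $n_\gamma>n_\beta$ when $\gamma\le\beta$.

Compare $x_i^{t,\ell}$ with $\operatorname{prox}_{\ell\alpha h}(z^t-\ell\alpha\nabla f(z^t))$. Let $a_i^t=y_i^t-c_i^t$, with client average $\bar a^t$. Since $\alpha K\le\beta$,
$$\frac{\|x_i^{t,\ell}-z^t\|}\beta\le\|G_\beta(z^t)\|+\frac1K\Big\|\sum_{u<\ell}\big(g_i(x_i^{t,u})-y_i^t\big)\Big\|+\|a_i^t-\bar a^t\| .$$
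Taking root mean squares and using $[a-\bar a]\le[a]$ gives
$$\mathsf U\le\mathsf G+\bar\sigma_0+\beta L\mathsf U+[a].$$
Since $a_i^t=(y_i^t-v_i^t)+e_i^t$ and $e_i^0=0$, relations (6) and (7) give
$$[a]\le\frac{\Gamma_0}{\sqrt{\eta T}}+0.01(\mathsf Z+V)+\sqrt\eta\,\bar\sigma_0+\mathsf E .$$
Combining these and multiplying by $\eta\le1$ yields $V\le\mathsf G+0.01V+X$. By (9),
$$V\le1.45D+3.05X.\tag{10}$$

Substituting (9) and (10) into the definition of $X$ gives $X\le1.05(S_0+\mathsf E)+0.04D$. Inserting this into (9) and (10) proves both claims. ∎

## Appendix D: Proof of Lemma 4

Fix a client and drop its index. Apply Lemma 1 to $\bar w_j=(w_j+k/p)/2$, which defines an element of $W_k$. For the corresponding $\phi$, put $\nu=\phi/\bar w$ and $\mu=\nu-\phi^2$. Since $k/(2p)\le\bar w_j\le1$ and $|s|\le1$,
$$\frac1{2Q_r}\le\phi_j\le1,\qquad0\le\mu_j\le\nu_j\le\frac{2\phi_j}{w_j}.\tag{11}$$

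The sparsifier's input is $e^t+\delta^t$, where $\delta^t=v^{t+1}-v^t$. By (6),
$$\delta^t=\eta(1-\eta)^ty^0+\eta\xi^t+\zeta^t,\qquad\zeta^t=(\mathcal H\dot y)^t+\eta\big(\rho^t-(\mathcal H\rho)^{t-1}-(\mathcal H\xi)^{t-1}\big).$$
For $\Pi_t=\mathbb E\langle\nu e^t,e^t\rangle$, Lemma 1 gives
$$\Pi_{t+1}\le\Pi_t-\mathbb E\|\phi e^t\|^2+2\mathbb E\langle\mu e^t,\delta^t\rangle+\mathbb E\langle\mu\delta^t,\delta^t\rangle .$$

The vector $e^t$ is determined before round $t$, so $\mathbb E\langle\mu e^t,\xi^t\rangle=0$. With $Y=\|y^0\|_{w,1}$, the bounds (11) give
$$2\langle\mu e^t,\zeta^t\rangle\le\tfrac12\|\phi e^t\|^2+8\|\zeta^t\|_{w,2}^2,\qquad\mathbb E\langle\mu e^t,y^0\rangle\le\sqrt{2\Pi_t}\,Y,$$
$$\mathbb E\langle\mu\delta^t,\delta^t\rangle\le6\big(\eta^2(1-\eta)^{2t}Y^2+\eta^2\bar\sigma_1^2+\mathbb E\|\zeta^t\|_{w,2}^2\big).$$

Let $\Pi^*=\max_{t\le T}\Pi_t$ and
$$R=10Y^2+6T\eta^2\bar\sigma_1^2+14\sum_{t<T}\mathbb E\|\zeta^t\|_{w,2}^2 .$$
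Sum the recursion, using $\Pi_0=0$, $\sum_t\eta(1-\eta)^t\le1$ and $2\sqrt{2\Pi^*}\,Y\le\Pi^*/2+4Y^2$. For every $t\le T$,
$$\Pi_t+\frac12\sum_{u<t}\mathbb E\|\phi e^u\|^2\le R+\frac{\Pi^*}2 .$$
Maximizing over $t$ shows that $\Pi^*\le2R$. Since $\phi^2\le\nu$, the case $t=T$ then gives $\sum_{t\le T}\mathbb E\|\phi e^t\|^2\le4R$.

Averaging over clients and using $\|e^t\|\le2Q_r\|\phi e^t\|$, we obtain
$$\mathsf E\le16Q_r\big(\Gamma_1/\sqrt T+\eta\bar\sigma_1+[\zeta]_2\big).$$
Finally, (7) gives $[\zeta]_2\le\beta\Lambda(\mathsf Z+2\eta\mathsf U)+\eta^{3/2}\bar\sigma_2$. ∎

## Appendix E: Proof of Theorem 1

Since $16Q_r\beta\Lambda\le0.05$, Lemmas 3 and 4 give
$$\mathsf E\le16Q_rS_1+0.25D+0.4S_0+0.4\mathsf E .$$
Thus $3\mathsf E\le80Q_rS_1+1.25D+2S_0$, and the first bound of Lemma 3 proves (3).

For (4), take
$$\eta=\min\big\{1,\ cN\epsilon^2/\bar\sigma_0^2,\ c\epsilon/\bar\sigma_1,\ c(\epsilon/\bar\sigma_2)^{2/3}\big\}$$
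with a small absolute constant $c$, and take the largest permitted $\beta$. The noise terms in (3) then total at most $\epsilon/2$. The square of the remaining terms is
$$\mathcal O\Big(\frac{\Lambda\Delta+\Gamma_1^2}T+\frac{L\Delta+\Gamma_0^2}{\eta T}\Big),$$
which gives (4). ∎

## Appendix F: Proof of Theorem 2

For the upper bound, use (3) with $\beta=1/(320Q_r\Lambda)$. Since $Q_r\le p/k$, we have $Q_r^2\Gamma_1^2\le Q_r\Lambda\Delta$.

For the lower bound, fix $\beta\le1/\Lambda$, $N=1$ and $z^0=0$. Put
$$m=\lfloor p/(5k)\rfloor,\qquad Q=m^{|s|},\qquad(m_u,m_y)=\begin{cases}(1,m),&r\ge2,\\(m,1),&r<2.\end{cases}$$
Then $Q=(m_y/m_u)^s$ and $Q_r/10\le Q\le m$.

Split the coordinates into a scalar $x$, a block $u$ of size $n_u=2km_u$, a block $y$ of size $n_y=2km_y$, and unused coordinates. Give their entries the weights $1/4$, $1/(8m_u)$, $1/(8m_y)$ and $k/(4p)$, respectively. This defines an element of $W_k$.

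**Small steps: $\beta\Lambda Q\le72$.** Let $a^2=Q\Lambda\Delta/(72T)$ and $f=-ax$, and let $h$ be the indicator of $0\le x\le\beta aT$. The initial gap is $\beta a^2T\le\Delta$, and $\Gamma_1^2=4a^2\le\Lambda\Delta k/p$. The iterates satisfy $x^t=\beta at$. Hence $\|G_\beta(z^t)\|^2=a^2$ for all $t<T$, as required.

**Large steps: $\beta\Lambda Q>72$.** Here $Q>72$. In the following instance, $x$ acts as a clock, $u$ occupies the channel, and $y$ becomes stale. Define
$$n=\Big\lfloor\frac{m_yQ}{72}\Big\rfloor\ge\frac{m_yQ}{144},\qquad a^2=\frac\Delta{3\beta T},\qquad\kappa^2=\frac\Lambda{8\beta Q},$$
$$\omega=\frac1{n\beta a},\qquad\lambda=\frac\kappa{m_u\sqrt{n_u}},\qquad A=\frac{\kappa}{\omega m_y\sqrt{n_y}} .$$
Note that $\kappa\le\Lambda/24$ and $\beta^2\kappa^2Q\le1/8$. Take
$$f=-ax+\lambda x\sum_ju_j+A\sin(\omega x)\sum_jy_j,$$
and let $h$ be the indicator of $\{0\le x\le2\beta aT,\ u=0,\ |y_j|\le\beta A\text{ for all }j\}$.

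*Membership in $\mathcal F$.* On this set, $\partial_xf$ has Lipschitz constant at most $\beta\kappa^2+\kappa\le2\kappa$. The blocks $\nabla_uf$ and $\nabla_yf$ have constants $\kappa/m_u$ and $\kappa/m_y$. The weighted constant is therefore at most $24\kappa\le\Lambda$.

Moreover, $n_yA^2=(\kappa\beta an/m_y)^2$, so
$$\frac{Q\Lambda\Delta}{24\cdot144^2\,T}\le n_yA^2\le a^2Q\le a^2T.\tag{12}$$
The initial gap is at most $2\beta a^2T+\beta n_yA^2\le\Delta$. Also, $\Gamma_1^2=4a^2\le Q\Lambda\Delta/T\le\Lambda\Delta k/p$.

*Motion of the clock.* On the box,
$$|\partial_xf+a|\le\beta n_yA^2\omega=\beta^2\kappa^2an/m_y^2\le a/2 .$$
In round $0$, only the $x$-entry of the residual is nonzero, so it is sent. From then on, the $x$-entry of the control variate is a past value of $\partial_xf$. Thus
$$\beta a/2\le x^{t+1}-x^t\le3\beta a/2\qquad(0\le t<T).\tag{13}$$

*Entries of $y$ are rarely sent.* Fix $t\ge m_u$. At most $k(m_u-1)$ entries were sent in the preceding $m_u-1$ rounds. Since $\partial_{u_j}f=\lambda x$, (13) shows that more than $km_u$ entries of $u$ have residual at least $R=m_u\lambda\beta a/2$. Every residual in $y$ has magnitude at most $2A$, and
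$$\frac{2A}R=\frac{4n\sqrt{m_u}}{m_y^{3/2}}<\Big(\frac{m_y}{m_u}\Big)^{s-1/2}.$$

If $r=\infty$, this says $2A<R$, so no entry of $y$ is sent. If $r<\infty$, the constraint $\sum_j\pi_j=k$ forces $(R/\theta)^r<1/m_u$. Since $r(1/2-s)=1+s$, the conditional probability of sending a given entry of $y$ is at most
$$\frac1{m_u}\Big(\frac{2A}R\Big)^r\le\frac1{m_yQ}\le\frac1{72n}.\tag{14}$$

*Stale entries are not stationary.* Consider a window of $36n$ consecutive rounds within $\{m_u,\dots,T-1\}$. By (14), with probability at least $1/2$, a given entry $y_j$ is not sent during the window. Its control variate is then constant, so $y_j^t$ is monotone. On one half of the window, it is therefore always nonnegative or always nonpositive.

By (13), the phase $\omega x^t$ advances by at least $(18n-1)/(2n)>8\pi/3$ on each half, in steps of at most $3/(2n)$. It therefore crosses a whole arc of length $2\pi/3$ on which $\sin\ge1/2$, and another on which $\sin\le-1/2$. It spends at least $n$ rounds in each.

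Thus, in at least $n$ rounds, $A/2\le|\partial_{y_j}f|\le A$ and $y_j\,\partial_{y_j}f\ge0$. In these rounds the projection in $G_\beta$ is inactive for this entry, so the entry has magnitude at least $A/2$.

Each window consequently contributes at least $n\,n_yA^2/8$ to $\sum_t\mathbb E\|G_\beta(z^t)\|^2$. Since $2m_u+72n\le3m^2\le T$, there are at least $T/(72n)$ disjoint windows. Therefore
$$\frac1T\sum_{t<T}\mathbb E\|G_\beta(z^t)\|^2\ge\frac{n_yA^2}{576},$$
and (12) completes the proof. ∎

## Appendix G: Proof of Theorem 3

Put $b=2\epsilon/\sqrt{p-k}$, $\mu=4\epsilon^2/\Delta$ and $n=\lfloor\sqrt m\,L\Delta/(1024\epsilon^2)\rfloor$. Start at $z^0=0$ and take
$$f(x,y)=\sum_{j=1}^k\psi(x_j)+\frac\mu2\sum_{j=1}^{p-k}(y_j-b/\mu)^2,$$
where $\psi$ is $L$-smooth and $k(\psi(0)-\inf\psi)\le\Delta/2$. The $y$-part has initial gap $\Delta/2$ and initial gradient norm $2\epsilon$.

Use weights $1/2$ on $x$ and $1/(2m)$ on $y$. Since $m\mu\le L$, Assumption 2 holds with $\Lambda=2L$. Smoothness gives $k\psi'(0)^2\le L\Delta$, so $\Gamma_1^2\le2L\Delta+8m\epsilon^2\le3L\Delta$. It remains to choose $\psi$.

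**Case $\beta L\le m^{-1/2}$.** Take $\psi=0$, and note that $n\beta\mu<1/2$. By induction, for $t\le n$ the control variate of $y_j$ lies in $[-b,0]$ and $0\le y_j^t\le t\beta b$. Hence $|\partial_{y_j}f(z^t)|>b/2$, which gives $\|\nabla f(z^t)\|>\epsilon$.

In the other two cases, every residual in $x$ will exceed $b$ in magnitude during rounds $0,\dots,n$. Top-$k$ then sends only $x$, so $y^t=0$ and $\|\nabla f(z^t)\|\ge2\epsilon$.

**Case $m^{-1/2}<\beta L<2$.** Let $a=4b/(\beta L)>2b$. Set $g_t=-a$ for even $t$ and $g_t=-a-2b$ for odd $t$. Define $\chi_0=0$ and $\chi_{t+1}=\chi_t-\beta g_t$.

Let $\psi'$ interpolate the points $(\chi_t,g_t)$, $0\le t\le n$, linearly. Keep it constant to the left of $0$. To the right of $\chi_n$, let it rise with slope $L$ until it reaches zero, and remain zero afterwards.

The interpolating slopes have magnitude at most $2b/(\beta a)=L/2$. Since $|\psi'|\le2a$ and $ka^2=64\epsilon^2/(m\beta^2L^2)$,
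$$k(\psi(0)-\inf\psi)\le ka^2\Big(4n\beta+\frac2L\Big)\le\frac{256n\epsilon^2}{\sqrt m\,L}+\frac{128\epsilon^2}L\le\frac\Delta2 .$$
By induction, $x_j^t=\chi_t$. The residual has magnitude $a$ in round $0$ and $2b$ in rounds $1,\dots,n$.

**Case $\beta L\ge2$.** Take $\psi(x)=\frac L2(x-2b/L)^2$. Then $k\psi(0)=8\epsilon^2/(mL)\le\Delta/2$. By induction, $\psi'(x_j^t)=-2b(1-\beta L)^t$, so every residual in $x$ has magnitude at least $2b$. ∎
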